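# Mesh-Independent Superlinear Convergence without Strict Complementarity for a Smoothed Semismooth Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Ulbrich proved that the semismooth Newton method for box-constrained variational inequalities in $L^2$ attains any prescribed q-linear rate uniformly on fine meshes, provided that the solution is strictly complementary. We drop this hypothesis. Under their remaining assumptions, the standard method keeps the rate up to an additive term, the discretization error on the biactive set. This term cannot be omitted in general. We then smooth the projection in the discrete equation over a logarithmic range of scales. The order of the error bound is preserved, and each step is still one linear system. For equicontinuous derivatives, under a uniform regularity condition and with suitable smoothing parameters, the new method converges locally q-superlinearly with one modulus for all fine meshes, whatever the size of the biactive set. With Lipschitz derivatives and a growth condition, the contraction factor at error $r$ is $O(1/\log(1/r))$, and the exponent of the logarithm is optimal. If strict complementarity also holds, a mesh-independent q-order greater than one is obtained.

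**Key words.** Semismooth Newton method, mesh independence, strict complementarity, smoothing, control constraints.

**AMS subject classifications.** 65J15, 65K15, 49M15, 49M25, 90C33.

## 1. Introduction

We study Newton's method for discretizations of the equation

$$G(y):=\lambda y-P(-A(y))=0,\qquad y\in L^2(\Omega).\tag{1.1}$$

The set $\Omega\subset\mathbb R^n$ has finite positive measure, $\lambda>0$, $\alpha<\beta$, and $P$ is the pointwise projection onto $[a,b]:=[\lambda\alpha,\lambda\beta]$. The operator $A$ is continuously differentiable on $L^2(\Omega)$ and locally Lipschitz continuous with values in $L^p(\Omega)$, where $2<p<\infty$. Equation (1.1) is equivalent to the variational inequality

$$y\in Y_{\rm ad},\qquad (A(y)+\lambda y,\,v-y)\ge0\quad\forall\,v\in Y_{\rm ad}:=\{v:\alpha\le v\le\beta\},\tag{1.2}$$

which is the optimality condition of many control constrained problems. We write $\|\cdot\|$ for the $L^2$-norm and the induced operator norm, and $\|\cdot\|_p$ for the $L^p$-norm.

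For smooth equations, the mesh independence of Newton's method was established in [1]. It was extended in [3, 7] to generalized equations, for a method that solves a linearized variational inequality in every step. Semismooth Newton methods [5, 11, 16] need only a linear system. They use the set $\partial G(y)$ of all operators $\lambda I+DA'(y)$, where $D$ is a measurable function with values in Clarke's differential $\partial P(-A(y))$.

**ALGORITHM 1.1.** Given $y^0\in L^2(\Omega)$, repeat for $k=0,1,\dots$ until $G(y^k)=0$: select $M_k\in\partial G(y^k)$ and put $y^{k+1}=y^k-M_k^{-1}G(y^k)$.

Let $\bar y$ solve (1.1), and let $\bar y_h$ solve its discretization. Hintermüller and Ulbrich [13, Theorem 3.6] showed that for every $\theta\in(0,1)$ there are $\bar h,\bar\delta>0$ such that the discrete iterates satisfy

$$\|y_h^{k+1}-\bar y_h\|\le\theta\|y_h^k-\bar y_h\|\qquad\text{if } h\le\bar h\ \text{ and }\ \|y_h^0-\bar y_h\|\le\bar\delta.\tag{1.3}$$

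Besides consistency and regularity, they assume strict complementarity. This means that the *biactive set*

$$B:=\{\bar t=a\}\cup\{\bar t=b\},\qquad \bar t:=-A(\bar y),$$

has measure zero. Algorithm 1.1 itself converges superlinearly without this condition.

The result was carried over to mixed control-state constraints in [10, 12]. Ulbrich [17], [18, Chapter 6] obtained orders of convergence under a growth condition that implies strict complementarity. There the mesh size has to be reduced along with the error; see the summary in [14, Remark 3.4]. Globalized methods in function space are analyzed in [2, 19], but their superlinear phase is established for one fixed problem. For problems without the smoothing property of $A$, iteration counts can grow under refinement [15]. We know of no estimate of the type (1.3), with arbitrary $\theta$ and one linear system per step, that allows $|B|>0$.

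Our results are as follows.

1. Under the hypotheses of [13] without strict complementarity, (1.3) holds with an additional term $C\|A_h(\bar y_h)-A(\bar y)\|_{L^2(B)}$ (Theorem 3.5). For $|B|=0$ this is the theorem of [13].

2. The main result, Theorem 3.7, removes this term by changing the discrete equation slightly. Its solution $\hat y_h$ obeys an error bound of the same order as $\bar y_h$. Assume that the derivatives $A_h'$ are equicontinuous and that a uniform regularity condition holds (Assumption 3.2). For suitable parameters, the errors $r_k=\|y_h^k-\hat y_h\|$ then satisfy, locally,
$$r_{k+1}\le\omega(r_k)\,r_k,\qquad \omega(r)\to0\ \text{ as } r\to0,$$
with one function $\omega$ for all $h\le\bar h$. No condition is placed on $B$, and $\bar h$ does not depend on a target rate.

3. For Lipschitz derivatives, and under a growth condition that permits $|B|>0$, one can take $\omega(r)=C/\log(1/r)$. If also $|B|=0$, one can take $\omega(r)=Cr^\nu$ with $\nu>0$. This order persists on each fixed fine mesh down to zero error.

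4. These results are sharp in two respects. For the control constrained Poisson problem, (1.3) holds for all $\theta$ and all admissible discretizations if and only if $|B|=0$ (Theorem 6.1). Moreover, no monotone Lipschitz approximation of $P$ achieves $\omega(r)=C/(\log(1/r))^{1+\xi}$ with $\xi>0$ in general (Theorem 6.3).

Smoothing is a familiar tool in nonsmooth Newton methods [5]. The device of spreading a kink over many scales goes back to Yamada and Watanabe [20], who used it for stochastic differential equations. Like firm shrinkage [9], our smoothing function vanishes near the kink and rejoins the identity further out. The splitting of $\Omega$ that we use outside $B$ follows [13, 16]. The new ingredient is the estimate on $B$, combined with a bound that keeps the effect of the smoothing at its lowest scale.

Section 2 describes the two discrete methods, and section 3 contains the convergence theorems. Section 4 gives criteria for regularity, section 5 treats optimal control, and section 6 proves the negative results.

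## 2. Discretization

For $h>0$ let $Y_h\subset L^2(\Omega)$ consist of the functions that are constant on the cells of a finite partition of $\Omega$. Let $\Pi_h$ be the operator of cellwise averaging, and let $A_h:Y_h\to Y_h$ be continuously differentiable. The standard discretization of (1.1) is

$$G_h(y):=\lambda y-P(-A_h(y))=0.\tag{2.1}$$

The set $\partial G_h(y)$ is defined like $\partial G(y)$, with $A_h$ in place of $A$ and with $D\in Y_h$.

**ALGORITHM 2.1.** Given $y_h^0\in Y_h$, run Algorithm 1.1 with $G_h$ and $\partial G_h$ in place of $G$ and $\partial G$.

The smoothed discretization has two parameters, $\tau>0$ and $\ell\ge1$. We put $T:=\tau\exp(\ell)$ and always require $T\le(b-a)/2$. Let $\zeta(x)=3x^2-2x^3$ on $[0,1]$ and $\zeta(x)=1$ for $x\ge1$, and define

$$g(z):=\log\frac{\max\{z,\tau\}}{\tau},\qquad \varphi(z):=z\,\zeta\big(g(z)/\ell\big).$$

Thus $\varphi(z)=0$ for $z\le\tau$ and $\varphi(z)=z$ for $z\ge T$. In the identity

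$$P(t)=a+b-t+(t-a)_+-(b-t)_+\tag{2.2}$$

we replace the positive part by $\varphi$:

$$\hat P(t):=a+b-t+\varphi(t-a)-\varphi(b-t).\tag{2.3}$$

We have $\hat P(t)=a+\varphi(t-a)$ to the left of $(a+b)/2$, and $\hat P(t)=b-\varphi(b-t)$ to the right. By Lemma A.1, $\hat P$ is continuously differentiable, takes values in $[a,b]$, and satisfies

$$0\le\hat P'\le1+\tfrac{3}{2\ell}\le3.$$

It differs from $P$ only on $(a,a+T)\cup(b-T,b)$, and there by at most $T$. The new discrete equation is

$$\hat G_h(y):=\lambda y-\hat P(-A_h(y))=0,\tag{2.4}$$

and its solutions lie in $Y_{\rm ad}$. The derivative $\hat G_h'(y)=\lambda I+\hat P'(-A_h(y))A_h'(y)$ has the same form as the elements of $\partial G_h(y)$.

**ALGORITHM 2.2.** Given $y_h^0\in Y_h$, repeat for $k=0,1,\dots$ until $\hat G_h(y_h^k)=0$: put $y_h^{k+1}=y_h^k-\hat G_h'(y_h^k)^{-1}\hat G_h(y_h^k)$.

## 3. Mesh-Independence

Let $\bar y_h$ solve (2.1), and set $\bar t_h:=-A_h(\bar y_h)$. As in [13], the index $h=0$ stands for the continuous problem, so that $Y_0=L^2(\Omega)$, $A_0=A$ and $\bar y_0=\bar y$. We fix $h_0,\delta_0>0$ and write $U_h:=\{y\in Y_h:\|y-\bar y_h\|<\delta_0\}$. The first assumption is [13, Assumption 3.2].

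**ASSUMPTION 3.1.** There are $L>0$ and a function $\rho$ with $\rho(r)=o(r)$ as $r\to0$ such that, for $0\le h\le h_0$ and $y,y'\in U_h$:

1. $\epsilon_h:=\|\bar t_h-\bar t\|_p\to0$ as $h\to0$;
2. $\|A_h(y)-A_h(y')\|_p\le L\|y-y'\|$;
3. $\|A_h(y)-A_h(\bar y_h)-A_h'(y)(y-\bar y_h)\|\le\rho(\|y-\bar y_h\|)$.

For Algorithm 2.2 we need a second assumption.

**ASSUMPTION 3.2.** There are $\kappa,\sigma_0>0$ and a nondecreasing function $\omega_A$ with $\omega_A(0+)=0$ such that, for $0\le h\le h_0$:

1. $\|A_h'(y)-A_h'(y')\|\le\omega_A(\|y-y'\|)$ for $y,y'\in U_h$;
2. $\|(\lambda I+DA_h'(\bar y_h))^{-1}\|\le\kappa$ for every $D\in Y_h$ that satisfies $0\le D\le1$ and equals $P'(\bar t_h)$ outside $\Omega_h:=\{\operatorname{dist}(\bar t_h,\{a,b\})\le\sigma_0\}$.

The first item holds in the applications treated in [13]. The second follows from the hypotheses of [13, Theorem 3.6] when $|B|=0$, and from uniform coercivity in general (Theorem 4.1).

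Put $\chi:=\frac12-\frac1p$ and $\epsilon_h^B:=\|\bar t_h-\bar t\|_{L^2(B)}$. Since $P$ is nonexpansive,

$$\lambda\|\bar y_h-\bar y\|\le|\Omega|^\chi\epsilon_h.\tag{3.1}$$

Fatou's lemma, applied to difference quotients, gives $\|A_h'(y)v\|_p\le L\|v\|$ for $y\in U_h$. Hence, by Hölder's inequality,

$$\|DA_h'(y)\|\le L\|D\|_{1/\chi}.\tag{3.2}$$

The points that are close to a kink of $P$, but not on it, are measured by

$$m(\sigma):=\sum_{j\in\{a,b\}}\big|\{0<|\bar t-j|\le\sigma\}\big|,\qquad 
\Phi(T,x):=\inf_{\sigma>0}\big\{m(T+\sigma)+(x/\sigma)^p\big\}.$$

Because $|\Omega|<\infty$, we have $m(\sigma)\to0$ as $\sigma\to0$ *for every* $\bar y$. The function $\Phi$ is nondecreasing in both arguments, is bounded by $2|\Omega|$, and tends to zero as $(T,x)\to0$. Chebyshev's inequality yields

$$\Big|\bigcup_{j\in\{a,b\}}\{0<|\bar t-j|\le T+w\}\Big|\le\Phi(T,x)\qquad\text{if } w\ge0,\ \|w\|_p\le x.\tag{3.3}$$

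The convergence theorems rest on the following uniform remainder estimates.

**THEOREM 3.3.** *Let Assumption 3.1 hold.*

a) *For $0\le h\le h_0$, $y\in U_h$, $r=\|y-\bar y_h\|$ and $M\in\partial G_h(y)$,*

$$\begin{aligned}\|G_h(y)-G_h(\bar y_h)-M(y-\bar y_h)\|\le{}&\rho(r)+2Lr\,\Phi(0,Lr+\epsilon_h)^\chi\\&+2\min\{\epsilon_h^B,\,L|B|^\chi r\}.\end{aligned}\tag{3.4}$$

b) *Let Assumption 3.2.1 hold as well. For $0<h\le h_0$ and $y,\hat y\in U_h$ put*

$$r=\|y-\hat y\|,\qquad d=\|A_h(\hat y)-A(\bar y)\|_p,\qquad \Phi=\Phi(T,Lr+d).$$

*Then $\mathcal R:=\|\hat G_h(y)-\hat G_h(\hat y)-\hat G_h'(y)(y-\hat y)\|$ satisfies*

$$\mathcal R\le Cr\Big[\omega_A(r)+\Phi^\chi+\frac{1+(d/\tau)^{p\chi}}{\ell}\Big]\tag{3.5}$$

*and, for $0\le\mu\le\min\{1,p\chi\}$,*

$$\mathcal R\le Cr\Big[\omega_A(r)+(r/\tau)^\mu\,(|B|+\Phi)^{\chi-\mu/p}\Big].\tag{3.6}$$

*The constant $C$ depends only on $L$, $p$ and $|\Omega|$.*

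**REMARK 3.4.** On $B$, the function $\bar t_h$ lies close to a kink, on an unknown side. Crossing the kink produces a remainder comparable to the step, which explains the last term of (3.4). In contrast, the slope of $\hat P$ changes by only $O(1/\ell)$ when the distance to the kink is doubled. Moreover, $\hat P=P$ at the kinks, so the smoothing leaves the continuous equation satisfied on $B$.

### 3.1. Proof of Theorem 3.3

We treat both parts together. In part a), let $\hat y=\bar y_h$, $d=\epsilon_h$ and $T=0$, and read $P$ for $\hat P$. Put

$$t=-A_h(y),\qquad s=-A_h(\hat y),\qquad v=t-s,$$

so that $\|v\|_p\le Lr$ and $\|s-\bar t\|_p=d$. Write the Newton operator as $\lambda I+DA_h'(y)$. The function whose norm we must estimate equals

$$-R+DN,\qquad R:=\hat P(t)-\hat P(s)-Dv,\qquad N:=A_h(y)-A_h(\hat y)-A_h'(y)(y-\hat y).\tag{3.7}$$

In part a) we have $\|DN\|\le\rho(r)$. In part b), integrating $A_h'$ along the segment from $\hat y$ to $y$ gives $\|DN\|\le3r\omega_A(r)$.

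By (2.2) and (2.3), $R=R_a-R_b$ with

$$R_a=Q(s-a,\,t-a),\qquad R_b=Q(b-s,\,b-t).$$

Here $Q$ is the scalar remainder of Lemma A.1, taken for $(\cdot)_+$ in part a) and for $\varphi$ in part b). Fix $j\in\{a,b\}$ and let $B_j:=\{\bar t=j\}$.

*1. Estimate outside $B_j$.* By Lemma A.1, $R_j\ne0$ implies $|s-j|\le T+|v|$. Outside $B_j$ it therefore implies

$$0<|\bar t-j|\le T+|v|+|s-\bar t|.$$

By (3.3), the set $\{R_j\neq0\}\setminus B_j$ has measure at most $\Phi(T,Lr+d)$. We also have $|R_j|\le c|v|$, with $c=1$ in part a) and $c=3$ in part b). Hölder's inequality gives

$$\|R_j\|_{L^2(\Omega\setminus B_j)}\le cLr\,\Phi(T,Lr+d)^\chi.\tag{3.8}$$

*2. Estimate on $B_j$.* On this set $|s-j|=|s-\bar t|$. In part a), (A.1) gives $|R_j|\le\min\{|s-\bar t|,|v|\}$, and hence

$$\|R_j\|_{L^2(B_j)}\le\min\{\epsilon_h^B,\,L|B|^\chi r\}.$$

Together with (3.8), this proves (3.4).

In part b) we use (A.4) and the bound $g(z)\le(z/\tau)^{p\chi}/(p\chi)$ for $z\ge0$. Hölder's inequality with exponents $1/\chi$ and $p$ yields

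$$\|R_j\|_{L^2(B_j)}\le\frac3{2\ell}\,\big\|2+g(|s-\bar t|)\big\|_{1/\chi}\,\|v\|_p\le\frac{3Lr}{2\ell}\Big(2|\Omega|^\chi+\frac{(d/\tau)^{p\chi}}{p\chi}\Big).$$

Together with (3.8), this proves (3.5).

*3. Use of the second derivative.* In part b), (A.2) and (A.3) give

$$|R_j|\le4|v|\min\{1,|v|/\tau\}\le4\tau^{-\mu}|v|^{1+\mu}.$$

By step 1, $|\{R_j\ne0\}|\le|B|+\Phi$. Since $2(1+\mu)\le p$, Hölder's inequality gives

$$\|R_j\|\le4\tau^{-\mu}(Lr)^{1+\mu}(|B|+\Phi)^{\chi-\mu/p},$$

and (3.6) follows. □

### 3.2. Convergence of the Newton processes

We begin with the standard method. The hypotheses are those of [13, Theorem 3.6], without strict complementarity.

**THEOREM 3.5.** *Let Assumption 3.1 hold. Suppose that, for $0\le h\le h_0$, the operators $M$ selected at points of $U_h$ satisfy $\|M^{-1}\|\le\kappa$. Then for each $\theta\in(0,1)$ there are $\bar h,\bar\delta>0$ with the following property. If $0\le h\le\bar h$ and $r_0\le\bar\delta$, the errors $r_k=\|y_h^k-\bar y_h\|$ of Algorithm 2.1 remain at most $\bar\delta$, and*

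$$r_{k+1}\le\theta r_k+2\kappa\min\{\epsilon_h^B,\,L|B|^\chi r_k\}.\tag{3.9}$$

*Proof.* A Newton step from $y$ satisfies

$$y^+-\bar y_h=-M^{-1}\big(G_h(y)-G_h(\bar y_h)-M(y-\bar y_h)\big).\tag{3.10}$$

Choose $\bar\delta<\delta_0$ and $\bar h$ so that

$$\kappa\big[\rho(r)/r+2L\,\Phi(0,L\bar\delta+\epsilon_h)^\chi\big]\le\theta\qquad\text{for } 0<r\le\bar\delta,\ h\le\bar h.$$

Then decrease $\bar h$ until $2\kappa\epsilon_h^B\le(1-\theta)\bar\delta$ for $h\le\bar h$. The assertion follows from (3.4) by induction. □

In particular, $r_k\le\theta^kr_0+2\kappa\epsilon_h^B/(1-\theta)$. The standard method thus reaches the level of the discretization error at a mesh-independent rate. To go below this level we turn to (2.4), and we first show that it has a regular solution.

**LEMMA 3.6.** *Under Assumptions 3.1 and 3.2 there are $\delta_1\in(0,\delta_0)$, $\ell_0\ge1$ and $T_0,C>0$ such that the following holds for $h\le h_0$, $\ell\ge\ell_0$ and $T\le T_0$.*

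a) *If $\|y-\bar y_h\|\le\delta_1$, then $\|M^{-1}\|\le2\kappa$ for every $M\in\partial G_h(y)$ and, if $h>0$, for $M=\hat G_h'(y)$.*

b) *If $h>0$ and $\eta:=\epsilon_h+Tm(T)^{1/2}$ satisfies $C\eta\le\delta_1$, then $\hat G_h$ has a zero $\hat y_h$ with $\|\hat y_h-\bar y_h\|\le C\eta$.*

*Proof.* a) Take $T_0=\frac12\min\{\sigma_0,b-a\}$. Write $M=\lambda I+DA_h'(y)$ and $t=-A_h(y)$. Let $\tilde D=\min\{D,1\}$ on $\Omega_h$ and $\tilde D=P'(\bar t_h)$ elsewhere. By Assumption 3.2.2, the operator $\tilde M=\lambda I+\tilde DA_h'(\bar y_h)$ satisfies $\|\tilde M^{-1}\|\le\kappa$.

On $\Omega_h$ we have $|D-\tilde D|\le3/(2\ell_0)$. Outside $\Omega_h$ we have $D=\tilde D$ unless $|t-\bar t_h|\ge\sigma_0/2$. This exceptional set has measure at most $(2L\delta_1/\sigma_0)^p$, and $|D-\tilde D|\le3$ on it. Hence (3.2) gives

$$\|M-\tilde M\|\le\frac{3L|\Omega|^\chi}{2\ell_0}+3L\Big(\frac{2L\delta_1}{\sigma_0}\Big)^{p\chi}+\omega_A(\delta_1).$$

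For large $\ell_0$ and small $\delta_1$ the right-hand side is at most $1/(2\kappa)$, and a Neumann series completes the argument.

b) The function $P-\hat P$ has Lipschitz constant at most $3$ and is bounded by $T$. It vanishes outside $(a,a+T)\cup(b-T,b)$, in particular at $a$ and $b$. Therefore

$$\|\hat G_h(\bar y_h)\|=\|(P-\hat P)(\bar t_h)\|\le Tm(T)^{1/2}+3|\Omega|^\chi\epsilon_h.$$

Choose $C$ so that $2\kappa\|\hat G_h(\bar y_h)\|\le C\eta$. In the finite-dimensional space $Y_h$, consider

$$\dot y(\xi)=-\hat G_h'(y(\xi))^{-1}\hat G_h(\bar y_h),\qquad y(0)=\bar y_h.$$

On the closed ball of radius $\delta_1$ about $\bar y_h$, the right-hand side is continuous and bounded by $C\eta\le\delta_1$. Peano's theorem provides a solution on $[0,1]$. It satisfies $\hat G_h(y(\xi))=(1-\xi)\hat G_h(\bar y_h)$, so $\hat y_h=y(1)$ is the required zero. □

The parameter $\ell$ will be limited by

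$$\Lambda(\tau):=\min\Big\{\frac12\log\frac1\tau,\ \frac14\log\frac1{m(\sqrt\tau)}\Big\},\qquad \log\frac10:=\infty.$$

This function is nonincreasing, and $\Lambda(\tau)\to\infty$ as $\tau\to0$ for every $\bar y$. Explicit rates will require, for some $c>0$ and $\gamma\in(0,2]$,

$$m(\sigma)\le c\sigma^\gamma\quad\text{and}\quad\omega_A(\sigma)\le c\sigma\qquad\forall\,\sigma>0.\tag{3.11}$$

Condition (3.11) does not restrict $|B|$. We can now state the main result.

**THEOREM 3.7.** *Let Assumptions 3.1 and 3.2 hold. Choose $\tau_h>0$ with $\tau_h\to0$ and $\epsilon_h\le c_0\tau_h$ for some $c_0$. Let $\ell(\cdot)$ be nonincreasing, with $\ell_0\le\ell(\tau)\le\Lambda(\tau)$ for small $\tau$. Use the parameters $\tau_h$ and $\ell(\tau_h)$ in (2.4), and let $T_h$ be the corresponding value of $T$. Then, for small $h$, equation (2.4) has a solution $\hat y_h\in Y_{\rm ad}$ with*

$$\|\hat y_h-\bar y\|\le C\big(\epsilon_h+T_hm(T_h)^{1/2}\big)\le C\epsilon_h+o(\tau_h).\tag{3.12}$$

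*In each of the cases below there are $\bar h,\bar\delta>0$ and a nondecreasing function $\omega$ with $\omega(\bar\delta)<1$ such that the errors $r_k=\|y_h^k-\hat y_h\|$ of Algorithm 2.2 satisfy*

$$r_{k+1}\le\omega(r_k)\,r_k\qquad\text{for all } k\ge0,\ \ 0<h\le\bar h,\ \ r_0\le\bar\delta.\tag{3.13}$$

*The errors $\|y^k-\bar y\|$ of Algorithm 1.1 satisfy (3.13) with the same $\omega$ and $\bar\delta$.*

a) *There is $C_*$ such that, for every $\theta\in(0,1)$ and every constant $\ell\ge C_*/\theta$, one can take $\omega\equiv\theta$.*

b) *If $\ell(\tau)\to\infty$ as $\tau\to0$, for instance if $\ell=\Lambda$, then $\omega(r)\to0$ as $r\to0$.*

c) *If (3.11) holds and $\ell(\tau)=c_1\log(1/\tau)$ with $0<c_1<\gamma/8$, then $\omega(r)=C/\log(1/r)$.*

d) *If (3.11) holds, $|B|=0$, $\ell\ge\ell_0$ is constant, and $\epsilon_h\le c_0\tau_h^{1+\gamma/p}$, then*

$$\omega(r)=Cr^\nu,\qquad \nu=\frac{\gamma(p-2)}{2(p+\gamma)}.$$

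*Proof.* We omit the index $h$ on $\tau$ and $T$. From $\ell\le\Lambda(\tau)$ we obtain

$$T\le\sqrt\tau,\qquad Tm(T)^{1/2}\le\tau\,m(\sqrt\tau)^{1/4}=o(\tau).$$

For small $h$, Lemma 3.6 therefore gives a zero $\hat y_h$ with $\|\hat y_h-\bar y_h\|\le\delta_1/2$, and (3.12) follows with (3.1). Assumption 3.1.2 then gives

$$d:=\|A_h(\hat y_h)-A(\bar y)\|_p\le C\big(\epsilon_h+Tm(T)^{1/2}\big)\le C\tau,\tag{3.14}$$

where $C$ does not depend on $\ell$. Thus the error of the smoothed solution does not exceed the order of the lowest scale $\tau$.

Let $0<r=\|y-\hat y_h\|\le\min\{\delta_1/2,1\}$, let $y^+$ be the next iterate, and put $q=\|y^+-\hat y_h\|/r$. The analogue of (3.10) and Lemma 3.6 give $q\le2\kappa\mathcal R/r$. By (3.5) and (3.14),

$$q\le C\big[\omega_A(r)+\Phi(\sqrt\tau,\,Lr+C\tau)^\chi+1/\ell(\tau)\big].\tag{3.15}$$

For Algorithm 1.1 we apply (3.4) with $h=0$, $\epsilon_0=\epsilon_0^B=0$ and $\rho(r)=r\omega_A(r)$. The corresponding quotient is at most

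$$C\big[\omega_A(r)+\Phi(0,Lr)^\chi\big].\tag{3.16}$$

In each case it suffices to bound $q$ and (3.16) by $\omega(r)$. Once $\bar\delta$ is so small that $\omega(\bar\delta)<1$, (3.13) follows by induction.

a) Take $C_*=\max\{2C,\ell_0\}$ with $C$ from (3.15). A constant $\ell$ satisfies $\ell\le\Lambda(\tau)$ for small $\tau$. The last term of (3.15) contributes at most $\theta/2$. The other terms of (3.15), and also (3.16), are at most $\theta/2$ for small $r$ and $h$.

b) Put $\mu=\min\{1,p\chi\}$. If $\tau\ge\sqrt r$, then (3.6) gives $q\le C[\omega_A(r)+r^{\mu/2}]$. If $\tau<\sqrt r$, we use (3.15) and the monotonicity of $\Phi$ and $\ell$. In both situations, for small $r$,

$$q\le\omega(r):=C\Big[\omega_A(r)+r^{\mu/2}+\Phi\big(r^{1/4},C\sqrt r\big)^\chi+\frac1{\ell(\sqrt r)}\Big].\tag{3.17}$$

This function is independent of $h$, is nondecreasing, and tends to zero as $r\to0$. For large $C$ it also dominates (3.16).

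c) By (3.11), $\Lambda(\tau)\ge\frac\gamma8\log(1/\tau)-C$ for $\tau\le1$, so this choice of $\ell$ is admissible. Taking $\sigma=x^{p/(p+\gamma)}$ in the definition of $\Phi$ gives

$$\Phi(T,x)\le C\big(T^\gamma+x^{\gamma p/(p+\gamma)}\big).\tag{3.18}$$

Hence the first three terms in (3.17) are bounded by positive powers of $r$. The last term equals $2/(c_1\log(1/r))$.

d) Now the constants may depend on $\ell$, and $T\le C\tau$. Put $r_*=\tau^{1+\gamma/p}$. The first inequality in (3.14) gives $d\le C(r_*+\tau^{1+\gamma/2})\le Cr_*$. Since $\tau^\gamma=r_*^{\gamma p/(p+\gamma)}$, estimate (3.18) yields

$$\Phi(T,Lr+d)\le C\max\{r,r_*\}^{\gamma p/(p+\gamma)}.$$

Note that $\nu=\chi\gamma p/(p+\gamma)\le\min\{1,p\chi\}$. If $r\ge r_*$, then (3.6) with $\mu=0$ gives $q\le Cr^\nu$. If $r<r_*$, then (3.6) with $\mu=\nu$ gives

$$q\le C\big[r+r^\nu\,\tau^{-\nu+\gamma(\chi-\nu/p)}\big]\le Cr^\nu,$$

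because the exponent of $\tau$ is zero. Finally, (3.18) bounds (3.16) by $Cr^\nu$. □

**REMARK 3.8.** The parameter $\tau_h$ can be read off from an a priori error estimate. In case a), the choice of parameters uses no information on $m$. Case b) uses an upper bound for $m$: any nondecreasing majorant that tends to zero may replace $m$ in $\Lambda$. As in [13], the statements are asymptotic, and $\bar h$ and $\bar\delta$ depend on the problem.

## 4. Sufficient Conditions for Regularity

The next theorem relates Assumption 3.2.2 to the conditions used in [13]. Its first criterion requires coercivity only for functions that vanish on the strongly active set.

**THEOREM 4.1.** *Let Assumption 3.1 hold. After decreasing $h_0$ if necessary, Assumption 3.2.2 holds in each of the following cases.*

a) *There are $c_F,\sigma_0>0$ such that*
$$\lambda\|u\|^2+(u,A_h'(\bar y_h)u)\ge c_F\|u\|^2$$
*for $0\le h\le h_0$ and all $u\in Y_h$ that vanish where $\bar t_h\notin[a-\sigma_0,b+\sigma_0]$.*

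b) *$|B|=0$, and there are $M_h\in\partial G_h(\bar y_h)$, $0\le h\le h_0$, with uniformly bounded inverses.*

*Proof.* a) Write $K=A_h'(\bar y_h)$, and let $D$ be as in Assumption 3.2.2. Suppose that $\lambda v+DKv=w$. Then $u=v-w/\lambda$ satisfies

$$\lambda u=D(f-Ku),\qquad f=-Kw/\lambda.$$

In particular, $u$ vanishes where $D=0$. Since $D\ge D^2$, we have pointwise

$$\lambda u\,(f-Ku)=D(f-Ku)^2\ge\lambda^2u^2.$$

Integration gives $(u,f)\ge\lambda\|u\|^2+(u,Ku)\ge c_F\|u\|^2$. With (3.2) we conclude that

$$\|v\|\le\lambda^{-1}\big(1+L|\Omega|^\chi/c_F\big)\|w\|.$$

The same estimate holds with $\xi D$ in place of $D$ for $0\le\xi\le1$. The method of continuity now shows that $\lambda I+DK$ is invertible.

b) By (3.3), $|\Omega_h|\le\Phi(\sigma_0,\epsilon_h)$. An admissible $D$ differs from the multiplier in $M_h$ only on $\Omega_h$, and by at most $1$. By (3.2), the two operators differ by at most $L\,\Phi(\sigma_0,\epsilon_h)^\chi$ in norm. For small $\sigma_0$ and $h$, a Neumann series applies. □

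## 5. Application to constrained optimal control problems

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polytope, and let $u_d\in L^2(\Omega)$. Consider

$$\min_{y\in Y_{\rm ad}}\ \tfrac12\|u-u_d\|^2+\tfrac\lambda2\|y\|^2\quad\text{subject to}\quad-\Delta u=y,\ \ u\in H_0^1(\Omega).\tag{5.1}$$

We use shape-regular, quasi-uniform triangulations of mesh size $h$. Let $S$ be the solution operator of the state equation and $S_h$ its Galerkin approximation by linear finite elements. Then

$$A(y)=S(Sy-u_d),\qquad A_h(y)=\Pi_hS_h(S_hy-u_d).$$

Take any $p\in(2,\infty)$ if $n=2$, and $p=6$ if $n=3$.

**COROLLARY 5.1.** *For all data of (5.1), Assumptions 3.1 and 3.2 hold with $\epsilon_h=O(h)$ and $\omega_A=0$. Consequently:*

a) *Theorem 3.5 applies. Theorem 3.7 a) and b) apply with $\tau_h=h$, and $\|\hat y_h-\bar y\|=O(h)$. If $m(\sigma)\le c\sigma^\gamma$, then Theorem 3.7 c) applies as well.*

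b) *Let $n=2$, $|B|=0$ and $m(\sigma)\le c\sigma$. For $\tau_h=h^{p/(p+1)}$ and constant $\ell\ge\ell_0$, Algorithm 2.2 has the mesh-independent q-order $1+\frac{p-2}{2(p+1)}$, and $\|\hat y_h-\bar y\|=O(h)$. This order tends to $3/2$ as $p\to\infty$.*

*Proof.* We use the embeddings $H^1\subset L^p$ and $H^2\subset W^{1,p}$, the standard estimates

$$\|S_hf\|_{H^1}+\|Sf\|_{H^2}\le C\|f\|,\qquad\|(S-S_h)f\|_{H^1}\le Ch\|f\|,$$

$$\|\Pi_hw\|_p\le\|w\|_p,\qquad\|w-\Pi_hw\|_p\le Ch\|w\|_{W^{1,p}},$$

and the classical bound $\|\bar y_h-\bar y\|\le Ch$ [4, 8]. The operators $A_h$ are affine and uniformly Lipschitz continuous into $L^p$. Furthermore,

$$\epsilon_h\le C\|S_h(S_h\bar y_h-u_d)-S(S\bar y-u_d)\|_{H^1}+\|(I-\Pi_h)A(\bar y)\|_p\le Ch.$$

Since $(v,A_h'v)=\|S_hv\|^2\ge0$, and likewise for $A'$, Theorem 4.1 a) holds with $c_F=\lambda$. Lemma 3.6 a) supplies the bound on the inverses required in Theorem 3.5. The assertions now follow from Theorems 3.5 and 3.7. In part b) we use that $T_hm(T_h)^{1/2}\le C\tau_h^{3/2}\le Ch$. □

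Biactive sets of positive measure occur for simple data. Let $\alpha=0$ and $w=(\varrho^2-|x-x_0|^2)_+^4$, where $x_0\in\Omega$ and $\varrho$ is small. For $u_d=Sw/\lambda-\Delta w$ we obtain $\bar y=w/\lambda$ and $\bar t=w$. Then $B$ is the complement of a ball, and (3.11) holds with $\gamma=1/4$.

For the semilinear problems of [13, section 5], Assumption 3.1 and a uniform Lipschitz bound for $A_h'$ are verified there. Our theorems therefore apply to those problems whenever Assumption 3.2.2 holds.

## 6. Sharpness of the results

We first show that the standard method needs strict complementarity as soon as the linearized operator acts on $B$.

**THEOREM 6.1.** *Let $A$ satisfy Assumptions 3.1.2 and 3.2.1 for $h=0$, and let $\Pi_h\to I$ strongly in $L^p(\Omega)$. Suppose that $w=A'(\bar y)v$ satisfies $\|w\|_{L^2(B)}>0$ for some $v\in L^2(\Omega)$. Then there are $q_h\in Y_h$ with $\|q_h\|_p\to0$ such that $A_h=\Pi_hA+q_h$ satisfies Assumption 3.1 and the following holds. There are $y_h\in Y_h$ with $0<\|y_h-\bar y_h\|\to0$ for which every step $y_h\mapsto y_h^+$ of Algorithm 2.1 satisfies*

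$$\liminf_{h\to0}\frac{\|y_h^+-\bar y_h\|}{\|y_h-\bar y_h\|}\ge\frac{\|w\|_{L^2(B)}}{2\|v\|\,(\lambda+L|\Omega|^\chi)}>0.$$

*Proof.* Choose $\xi_h>0$ with $\xi_h\to0$ and $\|\Pi_h\bar t-\bar t\|=o(\xi_h)$. Define

$$s_h=\Pi_h(\bar t+\xi_hw),\qquad\bar y_h=P(s_h)/\lambda,\qquad q_h=-s_h-\Pi_hA(\bar y_h).$$

Then $-A_h(\bar y_h)=s_h$, so $G_h(\bar y_h)=0$. Since $w\in L^p$, we have $s_h\to\bar t$ in $L^p$. It follows that $\bar y_h\to\bar y$ in $L^2$ and $q_h\to0$ in $L^p$. The other parts of Assumption 3.1 are inherited from $A$ after decreasing $\delta_0$ and $h_0$.

Let $y_h=\bar y_h+2\xi_h\Pi_hv$ and $t_h=-A_h(y_h)$. By the continuity of $A'$,

$$(s_h-\bar t)/\xi_h\to w,\qquad(t_h-\bar t)/\xi_h\to-w\qquad\text{in }L^2(\Omega).$$

Given any sequence $h\to0$, pass to a subsequence along which both limits hold almost everywhere. At almost every point of $B\cap\{w\ne0\}$, the values $s_h$ and $t_h$ eventually lie close to the kink $\bar t$ and on opposite sides of it. At such a point the remainder $R$ in (3.7) satisfies $|R|=|s_h-\bar t|$. Fatou's lemma gives

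$$\liminf\|R\|/\xi_h\ge\|w\|_{L^2(B)}.$$

By (3.7) and (3.10), $M(y_h^+-\bar y_h)=R-DN$. The assertion follows from $\|N\|=o(\xi_h)$, $\|M\|\le\lambda+L|\Omega|^\chi$ and $\|y_h-\bar y_h\|\le2\xi_h\|v\|$. □

For problem (5.1) with $|B|>0$ we can take $v=\mathbf 1_B$, because $(\mathbf 1_B,A'\mathbf 1_B)=\|S\mathbf 1_B\|^2>0$. The discretization just constructed satisfies Assumption 3.2 by Theorem 4.1 a). For this problem, therefore, (1.3) holds for every $\theta$ and every discretization satisfying Assumptions 3.1 and 3.2 if and only if $|B|=0$.

Even convergence can fail on all fine meshes. To see this, we rescale a cycling example of Curtis, Han and Robinson [6].

**EXAMPLE 6.2.** Let $\Omega=(0,3)$, $\lambda=1$, $\alpha=0$ and $\beta=1$. Let the meshes refine the three unit intervals, and let $Jy\in\mathbb R^3$ collect the integrals of $y$ over these intervals. Put

$$H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad f=\begin{pmatrix}-2\\-1\\3\end{pmatrix},$$

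$$A(y)=J^*(H-I)Jy,\qquad A_h(y)=A(y)+hJ^*f.$$

The matrix $H$ is positive definite, so Assumptions 3.1 and 3.2 hold. We have $\bar y=0$ and $B=\Omega$. For $h<1/2$, the discrete solution is $\bar y_h=hJ^*(\frac12,0,0)$. Starting from $0$, Algorithm 2.1 produces $y_h^k=hJ^*x^k$ with

$$x^0=0,\qquad x^1=\tfrac1{11}(13,-6,0),\qquad x^2=\tfrac13(-1,0,-2),\qquad x^3=x^0.$$

Indeed, the values of $-A_h(y_h^k)/h$ on the three intervals are $(2,1,-3)$, $\frac1{11}(13,-6,2)$ and $-\frac13(1,2,2)$ for $k=0,1,2$. The errors remain comparable to $h$, and so is $\epsilon_h^B$. The additive term in (3.9) thus has the correct order.

Finally, we show that the modulus in Theorem 3.7 c) is not an artifact of our choice of $\hat P$. Let

$$\Omega=(0,1),\qquad\lambda=1,\qquad\alpha=0,\qquad\beta=1,\qquad A(y)=\int_\Omega y\,dx.$$

Then $\bar y=0$ and $B=\Omega$. For $A_h(y)=A(y)-q_h$ with $q_h\in[0,h]$, Assumptions 3.1 and 3.2 and condition (3.11) hold, and $\epsilon_h\le h$.

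**THEOREM 6.3.** *Let $P_h:\mathbb R\to\mathbb R$ be any nondecreasing Lipschitz functions that converge pointwise to $P$. There are $q_h\in[0,h]$ with the following property. Let $\hat y_h$ be the unique solution of $y=P_h(-A_h(y))$, and let $\omega$ be nondecreasing. Suppose that, for some $\delta>0$ and all small $h$, the Newton step for this equation satisfies*

$$\|y^+-\hat y_h\|\le\omega(r)\,r\qquad\text{whenever } r=\|y-\hat y_h\|\le\delta$$

*and $P_h$ is differentiable at $-A_h(y)$. Then*

$$\int_0^\delta\frac{\omega(r)}r\,dr=\infty.$$

*Proof.* The function $f_h(t)=t+P_h(t)$ is a bi-Lipschitz bijection of $\mathbb R$. We can therefore choose $q_h\in[0,h]$ so that $f_h$ is differentiable at $s_h=f_h^{-1}(q_h)$. Then $\hat y_h=q_h-s_h$, and $|s_h|\le|q_h-f_h(0)|\to0$. For constant $y$, the iteration in the variable $t=q_h-y$ is Newton's method for $f_h(t)=q_h$.

Consider the secant slopes

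$$k_\pm(r)=\frac{f_h(s_h\pm r)-q_h}{\pm r}\ge1.$$

They are locally Lipschitz in $r>0$, and both tend to $f_h'(s_h)$ as $r\to0$. The hypothesis says that

$$\Big|1-\frac{k_\pm(r)}{f_h'(s_h\pm r)}\Big|\le\omega(r)\qquad\text{for almost all } r\le\delta.$$

Suppose that the integral is finite. Then $\omega\le1/2$ on some interval $(0,r_1]$ with $r_1<\min\{1,\delta\}$. Since $rk_\pm'(r)=f_h'(s_h\pm r)-k_\pm(r)$, we obtain $|(\log k_\pm)'(r)|\le2\omega(r)/r$ almost everywhere on this interval. Hence

$$\Big|\log\frac{k_+(r)}{k_-(r)}\Big|\le4\int_0^r\frac{\omega(x)}x\,dx\qquad\text{for } r\le r_1.$$

By monotonicity, $P_h\to P$ locally uniformly. For fixed $r$ we therefore have $k_+(r)\to2$ and $k_-(r)\to1$ as $h\to0$. It follows that $\log2\le4\int_0^r\omega(x)\,dx/x$ for every $r\le r_1$. This is impossible as $r\to0$. □

In particular, neither $\omega(r)=C/(\log(1/r))^{1+\xi}$ nor $\omega(r)=Cr^\xi$ is attainable for any $\xi>0$ in this example. The hypothesis $|B|=0$ in Theorem 3.7 d) cannot be dropped.

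## Appendix A. Scalar remainder estimates

**LEMMA A.1.**

a) *Let $Q(s,t)=t_+-s_+-D(t-s)$, where $D$ belongs to Clarke's differential of $(\cdot)_+$ at $t$. Then*

$$|Q(s,t)|\le\min\{|s|,|t-s|\},\qquad Q(s,t)=0\ \text{ if }|s|>|t-s|.\tag{A.1}$$

b) *The function $\varphi$ is continuously differentiable, with $0\le\varphi(z)\le z_+$ and $0\le\varphi'\le1+\frac3{2\ell}$. The remainder $Q(s,t)=\varphi(t)-\varphi(s)-\varphi'(t)(t-s)$ satisfies*

$$|Q(s,t)|\le3|t-s|,\qquad Q(s,t)=0\ \text{ if }|s|>T+|t-s|,\tag{A.2}$$

$$|Q(s,t)|\le4|t-s|^2/\tau,\tag{A.3}$$

$$|Q(s,t)|\le\frac3{2\ell}\big(2+g(|s|)\big)|t-s|.\tag{A.4}$$

*Proof.* a) Since $t_+=Dt$, we have $Q=Ds-s_+$, and so $|Q|\le|s|$. If $|s|>|t-s|$, then $s$ and $t$ are nonzero and have the same sign, so $Q=0$. These two facts give (A.1).

b) On $[0,1]$ we have $0\le\zeta\le1$, $0\le\zeta'\le3/2$ and $|\zeta''|\le6$, and $\zeta'(0)=\zeta'(1)=0$. For $\tau<z<T$,

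$$\varphi'(z)=\zeta+\frac{\zeta'}\ell,\qquad\varphi''(z)=\frac1z\Big(\frac{\zeta'}\ell+\frac{\zeta''}{\ell^2}\Big),$$

where $\zeta$ and its derivatives are evaluated at $g(z)/\ell$. Outside this interval $\varphi$ is linear on each side. This gives the bounds on $\varphi$ and $\varphi'$, and (A.2). It also shows that $\varphi'$ has Lipschitz constant at most $8/\tau$, which gives (A.3).

For (A.4), write $\varphi(z)=z\psi(z)$ with $\psi=\zeta(g/\ell)$. Then

$$Q(s,t)=s\big(\psi(t)-\psi(s)\big)-t\psi'(t)(t-s).$$

Here $0\le t\psi'(t)\le\frac3{2\ell}$ and $|\psi(t)-\psi(s)|\le\frac3{2\ell}|g(t)-g(s)|$. It remains to prove

$$|s|\,|g(t)-g(s)|\le\big(1+g(|s|)\big)|t-s|.$$

We distinguish four cases and use $\log x\le x-1$.

*Case 1: $|s|\le\tau$.* The claim holds because $g$ has Lipschitz constant $1/\tau$.

*Case 2: $\tau<s\le t$.* The left-hand side is $s\log(t/s)\le t-s$.

*Case 3: $s>\tau$ and $t<s$.* With $t'=\max\{t,\tau\}$, the left-hand side is

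$$(s-t')\log\frac s{t'}+t'\log\frac s{t'}\le\big(g(s)+1\big)(s-t'),$$

and $s-t'\le s-t$.

*Case 4: $s<-\tau$.* The left-hand side vanishes if $t\le\tau$. Otherwise it equals

$$|s|\log\frac t{|s|}+|s|\,g(|s|)\le t+|s|\,g(|s|),$$

and $|t-s|=t+|s|$. □
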